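# A Short Correctness Proof for Top-k Relevant Subgroup Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Grosskreutz and Paurat gave a branch-and-bound algorithm for finding the $k$ best relevant subgroups of a binary labeled dataset. We give a short, self-contained proof of its correctness. A single statement about the algorithm's two queues, applied twice, replaces their traversal lemma, their analysis of the relevance check, and a pruning argument taken from earlier work. The original theorem concerns a family of quality functions with a size exponent $0\le a\le 1$. For $0<a\le1$ we prove it for the unmodified algorithm, whenever the $k$ requested subgroups exist. For $a=0$ it is false, as a dataset with four records shows. Once one comparison is deleted from the relevance check, our proof covers all $0\le a\le1$, and indeed every quality function that is monotone under domination.

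## 1 Introduction

Subgroup discovery looks for conjunctions of features that single out many positive records and few negative ones. The best conjunctions often repeat one another. The theory of relevance [9] therefore discards a subgroup when another one keeps all of its positives and adds no negatives.

This criterion is awkward to combine with top-$k$ search. The search prunes against the $k$-th best quality found so far, and this threshold can be too high if the current result contains an irrelevant subgroup. Grosskreutz and Paurat [4] solve the problem by visiting the descriptions that are closed on the positives in order of length, and testing each against the current result only. Their main result, Theorem 4 of [4], asserts that this algorithm is exact.

Their proof has three stages. A traversal lemma shows, by way of a common ancestor and a critical position on a chain of descendants, that all closed generalizations of a tested description have been visited. This lemma and a characterization from [2] then justify the relevance check. For the correctness of the pruned search, the reader is referred to the arguments of [1].

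We replace these stages by one statement:

> A relevant description whose quality exceeds the threshold is in the result queue, or one of its subsets is waiting to be visited.

Applied when a shortest waiting description is selected, it shows that nothing irrelevant is accepted. Applied when nothing is waiting, it shows that nothing is missing. Its proof looks at a single description, a longest generated subset. It depends neither on the traversal order nor on the result queue being correct so far, so no joint induction over pruning and relevance is needed.

We also prove the elementary facts on closure and quality that the argument uses, and rely on no cited result. Section 2 collects these facts. Section 3 states the task and explains why $a=0$ is exceptional. Section 4 contains the algorithm and the proof.

### 1.1 Related Work

The algorithm is due to Grosskreutz and Paurat [4], as is the central idea that a dominating generalization can be found in the result queue. Their proof is the only one we know for this algorithm. Their later paper [5] bases the same kind of check on iterative deepening in order to save memory. We do not treat that variant, and our comparison of proofs is with [4].

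The connection between relevance and closure on the positives is due to Garriga, Kralj and Lavrač [2], and Lemma 2 below reproves the part we need. Grosskreutz [3] and Seki and Yamada [10] develop this connection into enumeration algorithms. Monotonicity of the quality in the positive and negative supports is also a familiar hypothesis. Kameya and Asaoka [7] use a version of it under the name dual-monotonicity, and Kameya and Sato [8] study top-$k$ search under a related redundancy constraint.

Reaching closed sets by adding a feature and closing again is standard [1, 11]. Lemma 3 is a frontier statement of the kind long used in graph search, for example in the analysis of A* [6]. Our contribution is to observe that this one statement justifies both the pruning and the relevance check.

## 2 Preliminaries

### 2.1 Subgroup Discovery

Fix a finite set of binary features and a nonempty finite database whose records are labeled positive or negative. Let $\pi$ be the fraction of positive records. A *description* $X$ is a set of features, and its *length* is $|X|$. Its *extension* consists of the records having all features of $X$. We write $TP(X)$ and $FP(X)$ for the positive and negative records of the extension.

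A *quality function* $q$ assigns a real number to each description. With $p=|TP(X)|$, $r=|FP(X)|$ and $s=p+r$, the family considered in [4] is

$$q(X)=s^a\Big(\frac ps-\pi\Big),\qquad 0\le a\le 1. \tag{2.1}$$

The formula leaves $s=0$ undefined, and we give the empty extension quality $0$. An *optimistic estimate* is a real function $oe$ such that $oe(X)\ge q(Y)$ whenever $X\subseteq Y$.

### 2.2 Relevance

**Definition 1.** $Y$ *dominates* $X$ if $TP(X)\subseteq TP(Y)$ and $FP(Y)\subseteq FP(X)$. A description is *relevant* if no description with a different extension dominates it, and it is the longest description of its extension.

The last clause selects one representative among equivalent descriptions, namely their union. This is the representative used in [4] (see Proposition 1 and Table 2 there). Domination partially orders the finitely many extensions, so *every description is dominated by a relevant one*.

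Call $q$ *monotone* if $q(Y)\ge q(X)$ whenever $Y$ dominates $X$.

**Lemma 1.** *The functions (2.1) are monotone. If $a>0$ and $\pi<1$, then $q(Y)>q(X)$ whenever $Y$ dominates $X$ and $TP(Y)\ne TP(X)$.*

*Proof.* Regard $q$ as a function of $(p,r)$. For $s>0$,

$$q=(1-\pi)s^a-r\,s^{a-1}=p\,s^{a-1}-\pi s^a .$$

The first expression is nondecreasing in $p$, and strictly increasing if $a>0$ and $\pi<1$. The second is nonincreasing in $r$. Both statements extend to $(0,0)$, because $q(0,r)=-\pi r^a\le0\le(1-\pi)p^a=q(p,0)$ for $p,r>0$, with the last inequality strict if $\pi<1$. Now pass from $X$ to $Y$ by raising $p$ and then lowering $r$. □

### 2.3 Closure on the Positives

Let $\Gamma^+(X)$ be the set of features common to all records of $TP(X)$, which is the set of all features if $TP(X)$ is empty. Directly from this definition, $\Gamma^+(X)$ contains $X$, has the same true positives as $X$, and grows with $X$. We call $X$ *closed* if $\Gamma^+(X)=X$. Thus every $\Gamma^+(X)$ is closed, and it is contained in every closed superset of $X$.

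Say that $Y$ *blocks* $X$ if $Y\subsetneq X$ and $|FP(Y)|=|FP(X)|$.

**Lemma 2** (cf. [2]).

*(a) Relevant descriptions are closed.*

*(b) If $X\neq Y$ are closed, then $TP(X)\ne TP(Y)$, and $Y$ dominates $X$ if and only if $Y$ blocks $X$.*

*Proof.* (a) $\Gamma^+(Y)$ contains and dominates $Y$. If $Y$ is relevant, the two have the same extension, and they are equal because $Y$ is its longest description.

(b) A closed description is determined by its true positives. If $Y$ dominates $X$, every record of $TP(X)$ has all features of $Y$, so $Y\subseteq\Gamma^+(X)=X$. For any $Y\subseteq X$ we have $TP(X)\subseteq TP(Y)$ and $FP(X)\subseteq FP(Y)$, so domination amounts to $|FP(Y)|=|FP(X)|$. □

## 3 Relevant Subgroup Discovery

The following is Task 2 of [4].

**Task 1 (Top-k Relevant Subgroup Discovery).** *For a given $k\ge1$, find a set $G$ of $k$ relevant descriptions such that each description outside $G$ is dominated by a member of $G$ or has quality at most $\min_{Y\in G}q(Y)$.*

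A solution can exist only if there are at least $k$ relevant descriptions.

### 3.1 An Example with Tied Qualities

The relevance check in [4] rejects $X$ only if a stored description blocks it *and has strictly higher quality*. To see why the extra condition matters, let $a=0$ and consider Table 1.

| Record | Label | $f_1$ | $f_2$ |
|---|---|---|---|
| $d_1$ | + | 1 | 1 |
| $d_2$ | + | 1 | 0 |
| $d_3$ | + | 0 | 0 |
| $d_4$ | − | 0 | 0 |

*Table 1: A dataset on which domination need not increase the quality for $a=0$.*

The closed descriptions are $\emptyset$, $\{f_1\}$ and $\{f_1,f_2\}$, with qualities $0$, $1/4$ and $1/4$. The first two are relevant. The third is dominated by the second but has the same quality. Hence the strict inequality in Lemma 2 of [4] fails for $a=0$. Section 4.3 shows that the algorithm fails as well.

## 4 The Correctness Proof

### 4.1 The Algorithm

Algorithm 1 restates the procedure of [4] without the extra quality comparison. Ties may be broken arbitrarily.

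**Algorithm 1**

```
 1  toVisit := {Γ⁺(∅)};  generated := {Γ⁺(∅)};  resultQ := ∅;  θ := −∞
 2  while toVisit is not empty do
 3      remove a shortest description X from toVisit
 4      if q(X) > θ and no Y in resultQ blocks X then
 5          add X to resultQ
 6          if |resultQ| > k then remove a member of least quality
 7          if |resultQ| = k then θ := least quality in resultQ
 8      for each feature f not in X do
 9          Z := Γ⁺(X ∪ {f})
10          if oe(Z) > θ and Z is not in generated then
11              add Z to toVisit and to generated
12  return resultQ
```

The *original algorithm* is obtained by replacing "blocks $X$" in Line 4 with "blocks $X$ and has $q(Y)>q(X)$". (In [4] the root is not put into *generated*. This makes no difference, since every $Z$ in Line 9 strictly contains the root.)

Only closed descriptions are generated, each at most once, so the algorithm terminates. The threshold $\theta$ is $-\infty$ until *resultQ* has $k$ members, and from then on it is their least quality. Since only qualities above $\theta$ are admitted, $\theta$ never decreases. A description removed in Line 6 has quality at most $\theta$ from the following Line 7 onward.

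### 4.2 Correctness

**Lemma 3.** *Whenever Algorithm 1 reaches Line 2, every relevant $Y$ with $q(Y)>\theta$ is in resultQ or has a subset (possibly $Y$ itself) in toVisit.*

*Proof.* Suppose that no subset of $Y$ is in *toVisit*. By Lemma 2(a), $Y$ is closed, so it contains the root $\Gamma^+(\emptyset)$. Let $X$ be a longest subset of $Y$ in *generated*. As $X$ is no longer waiting, it has been processed.

If there were a feature $f\in Y\setminus X$, then $Z=\Gamma^+(X\cup\{f\})$ would satisfy $X\subsetneq Z\subseteq Y$. Moreover $oe(Z)\ge q(Y)$, which exceeds every threshold used so far. So $Z$ would be in *generated* after $X$ was processed, contrary to the choice of $X$. Hence $X=Y$.

By Lemma 2(b), no closed description blocks the relevant description $Y$. So $Y$ passed Line 4 and entered *resultQ*. It has not been removed, because $q(Y)>\theta$. □

**Theorem 4.** *For every monotone quality function, including (2.1) for all $0\le a\le1$, and for every optimistic estimate, Algorithm 1 solves Task 1 if there are at least $k$ relevant descriptions. If there are fewer, it returns exactly the relevant descriptions.*

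*Proof.* Any description $X$ is dominated by a relevant $Y$, and $q(Y)\ge q(X)$. Hence Lemma 3 gives, at Line 2:

> (∗) Every $X$ with $q(X)>\theta$ is dominated by a relevant $Y$ that is in *resultQ* or has a subset in *toVisit*.

*Nothing irrelevant is accepted.* Suppose Line 3 is about to select an irrelevant $X$ with $q(X)>\theta$, and take $Y$ from (∗). Then $Y\ne X$, so $Y$ blocks $X$ by Lemma 2. All subsets of $Y$ are shorter than $X$, so none is in *toVisit*. Thus $Y$ is in *resultQ*, and Line 4 rejects $X$.

*Nothing is missing.* At termination *toVisit* is empty. By (∗), every description of quality above $\theta$ is dominated by a member of the output $G$. If $|G|=k$, then $\theta=\min_{Y\in G}q(Y)$, so $G$ solves Task 1. Otherwise $\theta=-\infty$, and by Lemma 3, $G$ contains all relevant descriptions, of which there are then fewer than $k$. □

### 4.3 The Original Relevance Check

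**Corollary 5** (Theorem 4 of [4], for $a>0$). *Let $q$ be given by (2.1) with $0<a\le1$. For every optimistic estimate, the original algorithm solves Task 1 whenever there are at least $k$ relevant descriptions.*

*Proof.* If $\pi<1$, then by Lemmas 2(b) and 1, a closed $Y$ that blocks a closed $X$ has $q(Y)>q(X)$. The extra comparison is redundant, and Theorem 4 applies.

If $\pi=1$, all qualities are $0$ and the root dominates every description. It is then the only relevant one, so $k=1$. The algorithm accepts the root, sets $\theta=0$, and accepts nothing else. □

The restriction to $a>0$ is necessary.

**Proposition 6.** *For $a=0$ and $k=2$, the original algorithm returns an irrelevant description on the dataset of Table 1, for every optimistic estimate, although Task 1 has a solution.*

*Proof.* The algorithm accepts $\emptyset$ and generates both other closed descriptions while $\theta=-\infty$. Next it accepts $\{f_1\}$ and sets $\theta=0$. Finally it visits $\{f_1,f_2\}$, whose quality is $1/4>\theta$. The only stored description blocking it is $\{f_1\}$, whose quality is not higher. So $\{f_1,f_2\}$ is accepted and displaces $\emptyset$, whereas the solution is $\{\emptyset,\{f_1\}\}$. □

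### 4.4 Traversal Orders and Length Limits

The proof of Theorem 4 uses Line 3 only to know that no proper subset of the selected description is waiting. Any selection rule with this property is therefore correct. By Lemma 2(b), one such rule is to select a description with the most true positives.

The length limits discussed in [4] are covered too. Let $L\ge|\Gamma^+(\emptyset)|$, and suppose Line 11 skips descriptions longer than $L$. Lemma 3 still holds for $|Y|\le L$, since its proof involves only subsets of $Y$. A description that blocks a visited one also meets the limit. For monotone $q$, the same two steps therefore show that the output consists of relevant descriptions and omits no relevant description of length at most $L$ with quality above the final threshold.

## 5 Conclusions

The exactness of the search of Grosskreutz and Paurat follows from one statement about its queues, used once at selection and once at termination. For the quality functions (2.1) with $a>0$, this proves their theorem for the original algorithm whenever $k$ relevant descriptions exist. At $a=0$ the original algorithm can fail. Deleting its extra quality comparison repairs this case, and the same proof then applies to every monotone quality function.
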